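# A Short Proof of Mansour's Theorem on the Fourier Spectrum of DNF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mansour proved that a DNF with terms of size at most $d$ is within expected squared error $\varepsilon$ of a function with $d^{O(d\log 1/\varepsilon)}$ non-zero Fourier coefficients. We give a short, self-contained proof of this theorem, with the same dependence on $d$ and $\varepsilon$ and smaller constants.

The proof rests on one inequality about the subcubes contained in a set of inputs, proved by induction on the size of the set. It uses no switching lemma, random restriction, decision tree or encoding argument.

## 1 INTRODUCTION

A Boolean function whose spectrum is concentrated on few coefficients can be learned with queries under the uniform distribution [KM93], even agnostically [GKK08]. For DNF, the basic concentration result is Mansour's theorem [Man95]: if the terms have size at most $d$, then $d^{O(d\log 1/\varepsilon)}$ coefficients carry all but $\varepsilon$ of the Fourier weight.

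Mansour's proof, which is also the textbook proof [OD14, Section 4.4], combines two estimates. One bounds the squared coefficients of large sets, and the other bounds the absolute values of the coefficients of small sets. Both start from Håstad's switching lemma [Has86]. The first then needs the restriction argument of [LMN93]. The second needs a bound on the spectral norm of decision trees and another restriction argument.

Later work shortened parts of this route. In [Tal17] discrete derivatives are used to deduce the second estimate from the first. In [GSTW16, Theorem 3.2] the moments of the spectrum are bounded by the probability that a restriction has full degree. In [LT21, Section 3] the second estimate is proved directly, by applying Razborov's encoding [Raz95] to restrictions of full decision tree depth. The shortest complete proof that we can assemble from the literature combines the last two arguments. It still has to build an encoder that walks through a sequence of terms, and to verify that a decoder retraces the walk.

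Other work aims at stronger or more general statements. The theorem of [KKLMS20] covers all functions of small total influence, but does not recover the dependence on $\varepsilon$. Sharper bounds for DNF in which each variable occurs in few terms appear in [LT21], and in recent papers of Wu and Peng, of Gajulapalli and Saraogi, and of Correia. We know these three papers through the account in [Ghe27, Section 1.4].

Our contribution is to replace the switching argument by a simpler inequality, Lemma 3.2. Give each subcube a weight that measures the correlation of the DNF with parity on that subcube. The lemma says that the subcubes contained in any set $X$ of inputs have total weight at most $2|X|$. To prove it we cut $X$ in two with a single term, and apply the triangle inequality to the subcubes that cross the cut. The formula never changes, and its terms need not be ordered. Both of Mansour's estimates follow at once when $X$ is the whole cube.

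The closest ancestor of this lemma is Håstad's original induction [Has86]. That proof also examines one term and sums over its live variables and their values. It strengthens the hypothesis by conditioning on an arbitrary function being forced to 1, and our set $X$ plays the role of that function. The difference is that we compare with the *number of points* of $X$, rather than with the probability of a set of restrictions. The number of points is additive and is unchanged when coordinates are flipped. As a result there is no conditional probability to estimate, and no minterm or decision tree to follow.

The remaining steps are known in substance, and we prove them in full. Lemma 3.3 is a generating-function form of the computations in [Tal17], [GSTW16, Theorem 3.2] and [LT21, Lemma 7]. The final truncation of the spectrum is that of [KM93, Man95].

Section 2 fixes the notation. Section 3 states the theorem and derives it from two lemmas, whose proofs occupy Sections 4 and 5.

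## 2 NOTATION

### 2.1 FOURIER TRANSFORM

Boolean functions map $\{0,1\}^n$ to $\{-1,1\}$. Expectations are over a uniform input, and logarithms are to base 2. For $S\subseteq[n]=\{1,\dots,n\}$ let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. Every real function $h$ on the cube has the expansion $h=\sum_S\hat h(S)\chi_S$, where $\hat h(S)=E[h\chi_S]$. Parseval's identity states that $E[h^2]=\sum_S\hat h(S)^2$.

A function is *$M$-sparse* if at most $M$ of its coefficients are non-zero. We say that $g$ *$\varepsilon$-approximates* $f$ if $E[(f-g)^2]\le\varepsilon$.

### 2.2 SUBCUBES

A *subcube* $Q$ is the set of inputs obtained by fixing the values of some coordinates. The other coordinates are *free*, and their number is $\dim Q$. Single points are subcubes of dimension 0.

For a set $X$ of inputs and $U\subseteq[n]$, let $X^U$ be the set obtained by flipping the coordinates in $U$ in every point of $X$. Flipping preserves the size of a set, and maps subcubes to subcubes of the same dimension.

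Given a Boolean function $f$ and a parameter $p>0$, define

$$\Delta(Q)=\Big|\sum_{x\in Q}f(x)\chi_{[n]}(x)\Big|
\qquad\text{and}\qquad
W(X)=\sum_{Q\subseteq X}p^{\dim Q}\,\Delta(Q),$$

where the second sum is over all subcubes contained in $X$.

A single point has $\Delta=1$, and parity sums to zero on every subcube of positive dimension. Hence

$$W(X)=|X|\quad\text{whenever $f$ is constant on $X$.}\tag{1}$$

## 3 THE MAIN RESULTS

We prove Mansour's theorem in the following explicit form.

**Theorem 3.1** *Let $f$ be a DNF with terms of size at most $d$, where $d\ge1$. Let $0<\varepsilon<1$ and $\tau=5d\log\frac4\varepsilon$. Then $f$ is $\varepsilon$-approximated by an $M$-sparse function $g$ with*

$$M\le \frac{16\,(5d)^{2\tau}}{\varepsilon^2}\le(5d)^{11d\log(4/\varepsilon)}.$$

This is $d^{O(d\log1/\varepsilon)}$, with the usual convention for that notation that $d\ge2$ and $\varepsilon\le\frac12$. The explicit bound in [Man95] is $64(20d)^{40d\log(4/\varepsilon)}/\varepsilon^2$, which is larger for all $d$ and $\varepsilon$.

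The theorem follows from two lemmas. The first, proved in Section 4, is the only place where the DNF is used.

**Lemma 3.2** *Let $f$ be a DNF with terms of size at most $d$, and let $p=\frac1{5d}$. Then $W(X)\le2|X|$ for every $X\subseteq\{0,1\}^n$.*

The second, proved in Section 5, shows that the weight of the whole cube controls the coefficients of both small and large sets.

**Lemma 3.3** *For every Boolean function $f$ and every $p>0$, each of the sums*

$$\sum_S p^{|S|}\,|\hat f(S)|\qquad\text{and}\qquad\sum_S(1+p)^{|S|}\,\hat f(S)^2$$

*is at most $2^{-n}W(\{0,1\}^n)$.*

**Proof of Theorem 3.1:** Take $p=\frac1{5d}$. By the two lemmas, both sums in Lemma 3.3 are at most 2. Let

$$G=\Big\{S:\ |S|\le\tau\ \text{ and }\ |\hat f(S)|\ge\tfrac\varepsilon4\,p^\tau\Big\},\qquad g=\sum_{S\in G}\hat f(S)\chi_S .$$

Since $\sum_S\hat f(S)^2=1$, we have $|G|\le16(5d)^{2\tau}/\varepsilon^2$.

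Consider a set $S\notin G$. If $|S|\le\tau$, then $|\hat f(S)|<\frac\varepsilon4p^{\tau}\le\frac\varepsilon4p^{|S|}$. If $|S|>\tau$, then $(1+p)^{|S|}\ge\frac4\varepsilon$, because $(1+p)^{5d}\ge2$. Therefore

$$E[(f-g)^2]=\sum_{S\notin G}\hat f(S)^2\le\frac\varepsilon4\sum_Sp^{|S|}|\hat f(S)|+\frac\varepsilon4\sum_S(1+p)^{|S|}\hat f(S)^2\le\varepsilon.\qquad\Box$$

The learning results of [Man95] follow as they do there. Suppose a Boolean function $f$ has an $M$-sparse $\varepsilon$-approximation. The query algorithm of [KM93] then finds an $O(\varepsilon)$-approximation of $f$ with probability at least $1-\delta$, in time polynomial in $n$, $M$, $1/\varepsilon$ and $\log 1/\delta$. In a DNF with $m$ terms, deleting the terms longer than $\log(m/\varepsilon)$ changes at most an $\varepsilon$ fraction of the values. So for polynomial $m$ and constant $\varepsilon$ and $\delta$, the running time is $n^{O(\log\log n)}$.

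## 4 THE SUBCUBE BOUND

A subcube that crosses the boundary of a term is a union of flipped copies of its part inside the term. This lets us charge its weight to the points that satisfy the term.

**Lemma 3.2** *Let $f$ be a DNF with terms of size at most $d$, and let $p=\frac1{5d}$. Then $W(X)\le2|X|$ for every $X\subseteq\{0,1\}^n$.*

**Proof:** We use induction on $|X|$. If $f$ is constant on $X$, in particular if $|X|\le1$, then (1) applies.

Otherwise, choose any term that is satisfied by some point of $X$, and let $V$ be its set of variables. Let $Y$ be the set of points of $X$ that satisfy the term, and let $Z=X\setminus Y$. The set $Y$ is non-empty, and $f$ is constant on $Y$ but not on $X$. So both $Y$ and $Z$ are smaller than $X$.

The subcubes contained in $Y$ contribute $|Y|$ to $W(X)$, by (1). Those contained in $Z$ contribute at most $2|Z|$, by induction. It remains to show that the subcubes $Q\subseteq X$ meeting both $Y$ and $Z$ contribute at most $|Y|$.

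For such a $Q$, let $J$ be the set of its free coordinates that lie in $V$. The term is not constant on $Q$, so $J\ne\emptyset$. The set $R=Q\cap Y$ is the subcube obtained from $Q$ by fixing the coordinates in $J$ as the term requires. Hence $Q$ is the disjoint union of the subcubes $R^U$ over $U\subseteq J$. In particular, the pair $(J,R)$ determines $Q$. Since $\dim Q=|J|+\dim R$, the triangle inequality gives

$$p^{\dim Q}\Delta(Q)\le p^{|J|}\sum_{U\subseteq J}p^{\dim R}\Delta(R^U).$$

Sum the right side over all non-empty $J\subseteq V$ and all subcubes $R\subseteq Y$. As $R$ ranges over the subcubes of $Y$, the copy $R^U$ ranges over the subcubes of $Y^U$. Since $|Y^U|=|Y|<|X|$, induction gives $W(Y^U)\le2|Y|$. The remaining contribution is therefore at most

$$\sum_{\emptyset\ne J\subseteq V}p^{|J|}\sum_{U\subseteq J}W(Y^U)
\;\le\;2|Y|\sum_{\emptyset\ne J\subseteq V}(2p)^{|J|}
\;\le\;2|Y|\big((1+2p)^d-1\big)\;\le\;|Y|,$$

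where the last step uses $(1+2p)^d\le e^{2/5}<\frac32$. $\Box$

The order of $p$ cannot be improved. The parity of $d$ variables is a DNF with terms of size $d$. For this function the second sum in Lemma 3.3 equals $(1+p)^d$, which exceeds 2 when $p>1/d$.

The proof needs only a term of size at most $d$ for which $Y$ is non-empty and $f$ is constant on $Y$. In a decision list whose conditions are such terms, the first condition satisfied by a point of $X$ will do. So the same proof gives Theorem 3.1 for these decision lists, and in particular for CNF.

## 5 BOUNDING THE COEFFICIENTS

We now express the weight of the whole cube through the discrete derivatives of $f$.

**Lemma 3.3** *For every Boolean function $f$ and every $p>0$, each of the sums*

$$\sum_S p^{|S|}\,|\hat f(S)|\qquad\text{and}\qquad\sum_S(1+p)^{|S|}\,\hat f(S)^2$$

*is at most $2^{-n}W(\{0,1\}^n)$.*

**Proof:** For each $S\subseteq[n]$, the subcubes whose set of free coordinates is $S$ partition $\{0,1\}^n$. Let $D_S(x)$ be the average of $f\chi_S$ over the subcube $Q$ of this partition that contains $x$. On $Q$ the functions $\chi_S$ and $\chi_{[n]}$ agree up to a constant sign, so $|D_S(x)|=\Delta(Q)/|Q|\le1$. Averaging over $x$ and summing over $S$ with weights $p^{|S|}$, we get

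$$\sum_Sp^{|S|}\,E|D_S|=2^{-n}W(\{0,1\}^n).\tag{2}$$

Averaging $\chi_A\chi_S$ over the coordinates in $S$ gives $\chi_{A\setminus S}$ if $A\supseteq S$, and zero otherwise. Hence $D_S=\sum_{A\supseteq S}\hat f(A)\chi_{A\setminus S}$. Using Parseval's identity and $|D_S|\le 1$,

$$|\hat f(S)|=\big|E[D_S]\big|\le E|D_S|
\qquad\text{and}\qquad
\sum_{A\supseteq S}\hat f(A)^2=E[D_S^2]\le E|D_S|.$$

Multiply each inequality by $p^{|S|}$, sum over $S$, and apply (2). The first inequality bounds the first sum of the lemma. The second bounds the second sum, because $\sum_{S\subseteq A}p^{|S|}=(1+p)^{|A|}$. $\Box$
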